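# A Cross-Stage Smoothness Threshold for Learning Dynamic Treatment Regimes with Discrete Intermediate States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust learning of a dynamic treatment regime attains regret of order $n^{-1/2}$ when each Q-function is estimated accurately enough relative to the propensity scores of its own and earlier stages (Sakaguchi, 2024). We determine how far this requirement can be weakened in a Hölder model with a fixed horizon, strict overlap, $d$ continuous baseline covariates, discrete time-varying states, and policies that use only the discrete history. The stage-$t$ Q-functions depend on $m$ of the covariates and are $\beta_t$-smooth. The stage-$t$ propensity score is $\alpha_t$-smooth in all $d$ covariates, and the covariate and state distributions are $\alpha_0$-smooth. Root-$n$ regret is attainable if and only if
$$\frac{\alpha_t+\beta_t}{m}\ge\frac12\quad\text{and}\quad \frac{\alpha_s+\beta_t}{m}+\frac{\alpha_t}{d}\ge\frac12\qquad\text{for all }0\le s<t.$$
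The conditions linking different stages are necessary even when the state distribution is known and the policy class is correctly specified. In a two-stage example, randomizing either treatment permits root-$n$ regret, while the minimax regret is $n^{-5/12+o(1)}$ if neither is randomized.

## 1 Introduction

In observational records of multi-stage interventions, many variables can influence who is treated while only a few predict the outcome. Admission to each round of a training program, for example, may depend on travel time, caseloads, and local budgets, even if later earnings depend mainly on schooling and experience. An analyst who learns a dynamic treatment regime (DTR) from such records would like to exploit this asymmetry.

Sakaguchi (2024) proves that doubly robust backward induction has welfare regret of order $n^{-1/2}$ under a product condition on nuisance errors. The condition pairs the Q-function of each stage with the propensity scores of that stage and all earlier ones. Supplemental Appendix E of that paper verifies the Q-function requirement for finite policy classes when the Q-functions are smooth in a low-dimensional sub-history. No such reduction is imposed on the propensity scores.

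We ask how much smoothness root-$n$ regret requires under this kind of dimension reduction. The bias of a doubly robust score contains only same-stage products of errors, so one might expect a separate condition for each stage. We show that the exact condition does not separate across stages.

Our model has a fixed horizon, binary treatments, strict overlap, continuous baseline covariates, and discrete time-varying states. Policies use the discrete history, and the nuisance functions lie in Hölder balls. Within this model we prove two results.

First, the inequalities in the abstract are necessary and sufficient for root-$n$ regret, including at the boundary (Theorem 4.1). The lower bound applies to every learner and to correctly specified policy classes.

Second, we find the minimax exponent in an explicit region just below the cross-stage threshold, where a single inequality fails and $d$ is sufficiently large relative to $m$ (Theorem 4.2). If the failing inequality has left side $\sigma$, the rate is strictly slower than the form $n^{-2\sigma/(1+2\sigma)}$ familiar from single-stage problems.

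The mechanism is collider bias. Suppose that the outcome depends on covariates $V$ and the second treatment on other covariates $U$, independent of $V$. If the first treatment depends on both, then $U$ and $V$ are dependent within its arms. The second treatment is then confounded by an amount equal to a product of three perturbations, one in each propensity score and one in the Q-function. We show when this product cannot be distinguished from a treatment effect.

### Related Literature

Athey and Wager (2021) and Zhou et al. (2023) establish root-$n$ regret for doubly robust policy learning with one stage. Sakaguchi (2021) gives an $n^{-1/2}$ lower bound for DTRs, which does not involve nuisance smoothness.

The closest lower bound is due to Robins et al. (2009). For one stage with $m=d$, they show that root-$n$ estimation requires $\alpha_1+\beta_1\ge d/2$. Robins et al. (2008) attain this threshold with higher-order influence functions, and Liu et al. (2017) show that no smoothness of the covariate density is needed above it. Our same-stage inequality is the analogue of their condition. The inequalities with $s<t$ are, to our knowledge, new. Even with one stage, they show that smoothness of the covariate distribution can be necessary for the root-$n$ rate once $m<d$. Aronow and Lopatto (2026) and Hou and Li (2026) study the effect of rough designs on variance and conditional-effect estimation.

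Our lower bound follows Robins et al. (2009) in comparing mixtures of small perturbations. It conditions on the design and compares clusters of nearby observations, as in Shen et al. (2020). Collider bias is classical (Greenland et al., 1999). The new ingredients are the three-way perturbation and a cancellation across its scales. Our estimator combines undersmoothing on separate folds (Newey and Robins, 2018; McClean et al., 2024), doubly robust pseudo-outcomes (Luedtke et al., 2017; Rotnitzky et al., 2017), and an iterative form of the Gram-matrix correction of Liu et al. (2017).

### Structure of the Paper

Section 2 defines the model, Section 3 the learner, and Section 4 the results. Section 5 compares them with existing conditions, and Section 6 concludes. Appendices A and B prove the lower and upper bounds.

## 2 Setup

### 2.1 Dynamic Treatment Framework

Fix a horizon $T\ge1$ and integers $1\le m\le d$ and $d_S\ge1$. Each individual has baseline covariates $X=(V,U)\in[0,1]^m\times[0,1]^{d-m}$. At stage $t$, a state $S_t\in\{-1,1\}^{d_S}$ is recorded, a treatment $A_t\in\{0,1\}$ is given, and an outcome $Y_t\in[-1,1]$ follows. The history is $H_t=(X,\underline S_t,\underline A_{t-1})$, where an underline collects all stages up to the index. We observe $n$ independent trajectories $Z_1,\dots,Z_n$ from a law $P$.

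Let $p_0$ be the density of $X$, and let $p_t$ be the conditional probability mass function of $S_t$ given $(X,\underline S_{t-1},\underline A_{t-1})$. The propensity score is $e_t(h,a)=P(A_t=a\mid H_t=h)$.

**Assumption 2.1 (Sequential Ignorability).** Given $H_t$, the treatment $A_t$ is independent of the potential outcomes from stage $t$ onward and the potential states after stage $t$.

A DTR $\pi=(\pi_1,\dots,\pi_T)$ maps histories to treatments. Its Q-functions are defined by $Q^\pi_{T+1}=0$ and
$$Q_t^\pi(h,a)=E\big[Y_t+Q^\pi_{t+1}(H_{t+1},\pi_{t+1}(H_{t+1}))\mid H_t=h,\ A_t=a\big].$$
Under Assumption 2.1 and overlap, its expected total outcome is $W(\pi)=E[Q_1^\pi(H_1,\pi_1(H_1))]$ (see Sakaguchi, 2024, Section 3.1).

### 2.2 Dynamic Treatment Choice Problem

Let $\Pi=\Pi_1\times\dots\times\Pi_T$, where $\Pi_t$ is any set of functions of $(\underline S_t,\underline A_{t-1})$ that includes both constant policies. Regret is $R(\pi)=\max_{\pi'\in\Pi}W(\pi')-W(\pi)$.

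The $C^\gamma$ norm of a function is the largest of the sup norms of its derivatives of order at most $\lceil\gamma\rceil-1$ and the $(\gamma-\lceil\gamma\rceil+1)$-Hölder constants of those of top order. Fix $C_0\ge1$, $0<\eta\le2^{-d_S-1}$, and positive exponents $\alpha_0,\dots,\alpha_T,\beta_1,\dots,\beta_T$.

**Assumption 2.2 (Overlap, Smoothness, and Sub-History).** For every $t$ and every value of the discrete arguments, the following hold for the resulting functions of $x=(v,u)$.

1. $p_0$ and $p_t$ are at least $\eta$ and have $C^{\alpha_0}$ norm at most $C_0$.
2. $e_t$ is at least $\eta$ and has $C^{\alpha_t}$ norm at most $C_0$.
3. For every $\pi\in\Pi$, $Q_t^\pi$ depends only on $v$ and has $C^{\beta_t}$ norm at most $C_0$.

We use three nested models.

- $\mathcal P$ consists of all laws satisfying Assumptions 2.1 and 2.2.
- $\mathcal P^{\rm FB}\subset\mathcal P$ also requires $\Pi$ to contain a DTR that takes an optimal action at every history. This implies the correct-specification condition of Sakaguchi (2024, Assumption 3.1).
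- $\mathcal P^{0}\subset\mathcal P^{\rm FB}$ also has a known state distribution: $p_0=1$ and $p_t=2^{-d_S}$.

For a model $\mathcal Q$, let $\mathcal R_n(\mathcal Q)=\inf_{\hat\pi}\sup_{P\in\mathcal Q}E[R(\hat\pi)]$. The infimum includes randomized learners and learners whose output lies outside $\Pi$. Constants $c,C>0$ may depend on the fixed parameters, but not on $n$ or $P$.

## 3 Learning the Optimal DTR

We estimate $W(\pi)$ for each member of the finite class $\Pi$ and return a maximizer $\hat\pi$.

### 3.1 Notation and Pilot Estimates

Fix $\pi$. A state path $\underline s_t$ determines the treatments that $\pi$ prescribes through stage $t$. Every object with subscript $t$ below is indexed by such a path, which we suppress.

Let $I_t$ indicate that $\underline S_t=\underline s_t$ and that the treatments follow $\pi$ through stage $t$. Let $I_{t-}$ be the same indicator without the restriction on $A_t$. Write $e_t(x)$ and $q_t(v)$ for the propensity score and Q-function at the prescribed treatment. On $\{I_t=1\}$, the sub-densities of $X$ and $V$ are
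$$f_t=p_0\prod_{j\le t}p_je_j,\qquad g_t(v)=\int f_t(v,u)\,du .$$
Both are bounded away from zero and have bounded $C^{\gamma_t}$ norm, where $\gamma_t=\min_{0\le s\le t}\alpha_s$. Put $\gamma=\min(1,\gamma_T)$.

Split the sample into a fixed, sufficiently large number of equal folds. On the first fold, compute histogram estimates $\tilde f_t$ and $\tilde g_t$ on dyadic cubes with sides of order $n^{-1/(2\gamma+d)}$ and $n^{-1/(2\gamma+m)}$. Truncate them to the positive range implied by Assumption 2.2.

### 3.2 Learning through Repeated Residual Fitting

Let $M\le N$ be the largest powers of two with $M^d\le n$ and $N^m\le n$. Let $N_t\ge N$ be powers of two, with $N_t=N$ except in Theorem 4.2. Take an integer $D_0$ larger than all smoothness exponents, and set $D_t=D_{t-1}+(T+1)D_0$.

Below, $K$ is the kernel of the Lebesgue-orthogonal projection onto piecewise polynomials of a stated degree on a grid of cubes. Each sample average $\mathbb P_n$ uses a fold that has not been used before, and $J$ is a large fixed integer.

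**Step 1 (inverse propensity scores).** Use degree $D_0$ and cubes of side $1/M$ in $[0,1]^d$. Starting from zero, apply the following update $J$ times:
$$\hat r_t(x)\leftarrow\hat r_t(x)+\tilde f_t(x)^{-1}\,\mathbb P_n\big[K(x,X)\{I_{t-}-I_t\hat r_t(X)\}\big].$$

**Step 2 (Q-functions).** Put $\hat\Gamma_{T+1}=0$ and proceed from $t=T$ down to $t=1$. Starting from zero, apply the following update $2J+1$ times:
$$\hat q_t(v)\leftarrow\hat q_t(v)+\tilde g_t(v)^{-1}\,\mathbb P_n\big[K(v,V)I_t\{Y_t+\hat\Gamma_{t+1}-\hat q_t(V)\}\big].$$
Use degree $D_t$ and cubes in $[0,1]^m$ of side $1/N$, except that the middle update uses side $1/N_t$. Then define, on $\{I_{t-}=1\}$,
$$\hat\Gamma_t=\hat q_t(V)+I_t\hat r_t(X)\{Y_t+\hat\Gamma_{t+1}-\hat q_t(V)\}.$$

**Step 3 (evaluation).** Set $\hat W(\pi)=\mathbb P_n[\hat\Gamma_1]$.

## 4 Statistical Properties

For $1\le t\le T$ and $0\le s<t$, define
$$\sigma_{t,t}=\frac{\alpha_t+\beta_t}{m},\qquad \sigma_{s,t}=\frac{\alpha_s+\beta_t}{m}+\frac{\alpha_t}{d},$$
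and let $\sigma_*$ be the smallest of these numbers.

**Theorem 4.1.** In the setting of Section 2, the following hold for all large $n$.

1. The learner of Section 3 satisfies $\sup_{P\in\mathcal P}E[R(\hat\pi)]\le Cn^{-\min(1/2,\,\sigma_*)}$.
2. $\mathcal R_n(\mathcal P^0)\ge cn^{-1/2}$.
3. If $\sigma_{s,t}<1/2$, then $\mathcal R_n(\mathcal P^{\rm FB})\ge c\,n^{-2\sigma_{s,t}/(1+2\sigma_{s,t})}$. If also $s\ge1$, the same bound holds for $\mathcal P^0$.

In particular, the minimax regret over either $\mathcal P$ or $\mathcal P^{\rm FB}$ is $O(n^{-1/2})$ if and only if $\sigma_*\ge1/2$.

*Proof.* See Appendix B for part 1 and Appendix A for parts 2 and 3.

The exponent in part 3 has the form found by Robins et al. (2009). For a cross-stage pair, the problem can be strictly harder than that form suggests.

**Theorem 4.2.** In the setting of Section 2, suppose that exactly one pair $(s,t)$ has $\sigma_{s,t}<1/2$, and that $s<t$. Put $\mu=(\alpha_s+\beta_t)/m$, $\nu=\alpha_t/d$, and $\gamma=\min(1,\alpha_0,\dots,\alpha_T)$. Assume
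$$d\ge2m,\qquad \nu\le\mu,\qquad \frac12-\sigma_{s,t}\le\min\Big\{\nu,\ \frac{2\gamma}{2\gamma+m}\Big\}.$$
Then, for every $\epsilon>0$ and all large $n$,
$$n^{-\rho-\epsilon}\le\mathcal R_n(\mathcal P^{\rm FB})\le\mathcal R_n(\mathcal P)\le Cn^{-\rho},\qquad \rho=\frac{2\mu+\nu}{1+2\mu}.$$
If $s\ge1$, the lower bound also holds for $\mathcal P^0$.

*Proof.* See Appendices A and B.

**Example 4.3 (Two stages).** Let $T=2$, $m=8$, $d=32$, $\alpha_1=\beta_2=1$, and $\alpha_0=\alpha_2=\beta_1=4$. Both stages meet the same-stage requirement, since $\sigma_{1,1}=\sigma_{2,2}=5/8$. The only deficient pair has $\sigma_{1,2}=3/8$. Theorem 4.2 applies with $\mu=1/4$ and $\nu=1/8$, and gives
$$\mathcal R_n(\mathcal P^0)=n^{-5/12+o(1)}.$$
If $A_1$ is assigned by a fair coin, we may apply Theorem 4.1 with $\alpha_1=4$. If instead $A_2$ is assigned by a fair coin, we may apply it with $\alpha_2=8$. In both cases the regret is $O(n^{-1/2})$. The loss of the root-$n$ rate therefore requires both assignment rules to be unknown.

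## 5 Existing Approach

Suppose that the nuisance functions are estimated at the usual nonparametric rates (Stone, 1982). The root-$n$ case of Assumption 4.1(i) in Sakaguchi (2024) then calls for
$$\frac{\alpha_s}{2\alpha_s+d}+\frac{\beta_t}{2\beta_t+m}\ge\frac12,\quad\text{equivalently}\quad\frac{\alpha_s}{d}\cdot\frac{\beta_t}{m}\ge\frac14,\qquad 1\le s\le t.$$
By the arithmetic–geometric mean inequality, these conditions imply $\sigma_*\ge1$. Whenever they hold in our model, all the smoothness exponents can therefore be halved without losing root-$n$ regret. Theorem 4.1 gives the limit of any further improvement.

The theorem also shows when earlier stages matter.

- If $\alpha_t/d+\beta_t/m\ge1/2$, stage $t$ places no demands on earlier propensity scores.
- If $(\alpha_t+\beta_t)/m<1/2$, root-$n$ regret is impossible however smooth they are.
- Between these cases, every $\alpha_s$ with $s<t$ must be at least $m/2-\beta_t-\alpha_tm/d$.

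The intermediate range is empty when $m=d$, so the cross-stage requirement arises from the sub-history restriction.

## 6 Conclusion

We found the exact smoothness threshold for root-$n$ regret when Q-functions depend on a subset of the baseline covariates, intermediate states are discrete, and policies use the discrete history. The threshold links each Q-function to earlier propensity scores. Below it, we determined the exponent only under the conditions of Theorem 4.2. The remaining exponents, and the threshold with continuous time-varying states, are not settled here.

## Appendix A. Proofs of the Lower Bounds

### A.1 Construction

Take a smooth function $\chi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(z-j)^2=1$. A *field of resolution $k\ge1$* on $[0,1]^r$ is the random function
$$\Phi(z)=\sum_{j\in\mathbb Z^r}\varepsilon_j\prod_{l=1}^r\chi(k^{1/r}z_l-j_l),$$
where the $\varepsilon_j$ are independent random signs. It has the same law as $-\Phi$. It also satisfies $E[\Phi(z)^2]=1$, $|\Phi|\le C$, and $\|\Phi\|_{C^\alpha}\le Ck^{\alpha/r}$.

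Call two points *neighbors for $\Phi$* if their sup-distance is at most $2k^{-1/r}$. The values at points that are not neighbors involve disjoint sets of signs.

Fix $s<t$ with $\sigma:=\sigma_{s,t}=\mu+\nu<1/2$, where $\mu=(\alpha_s+\beta_t)/m$ and $\nu=\alpha_t/d$. Fix an integer $L\ge1$. If $L>1$, assume in addition that $d\ge2m$, $\nu\le\mu$, and $1/2-\sigma\le\nu$. Define
$$\mu_L=\mu+\frac\nu L,\qquad\rho_L=\frac{\sigma+\mu_L}{1+2\mu_L},\qquad k=n^{1+(1-2\sigma)/(1+2\mu_L)},\qquad\lambda=(k/n)^{1/L}.$$
Then $n\le k\le n^2$, and $\lambda$ is a positive power of $n$.

Take independent fields $F_1,\dots,F_L$ on $[0,1]^d$ and $G_1,\dots,G_L$ on $[0,1]^m$, with resolutions $k_i=n\lambda^{L+1-i}$ and $k_j'=n\lambda^j$. Thus $k_1=k'_L=k$. For a small constant $c_0\in(0,1)$, put
$$b_i=c_0k_i^{-\nu},\qquad b'_j=c_0(k'_j)^{-\beta_t/m},\qquad\theta=c_0^3k_L^{-\nu}(k'_L)^{-\mu}=c_0^3n^{-\rho_L}=c_0^3\frac{\sqrt k}{n}.$$
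The constants $C$ in this appendix do not depend on $c_0$.

Let $\Sigma$ be the $L\times L$ matrix with $\Sigma_{jj}=1$, $\Sigma_{j+1,j}=-1$, and zeros elsewhere. Its first row and last column each sum to one. All other rows and columns sum to zero.

Call $(i,j)$ *active* if $\Sigma_{ij}\ne0$. Every active pair satisfies
$$k_ik_j'\ge nk,\qquad k_i^{1/d}\le(k'_j)^{1/m},\qquad\frac{\theta}{b_ib_j'}\le c_0(k'_j)^{-\alpha_s/m}.\tag{A.1}$$
For $L=1$ these are immediate. For $L>1$, the first follows from $i\le j+1$, and the second from $k_i\le n^2$ and $d\ge2m$. The third holds because $k_i\le k_j$ and $k_j^\nu(k_j')^\mu$ is nondecreasing in $j$.

Set
$$F=\sum_ib_iF_i(X),\qquad G=\sum_jb_j'G_j(V),\qquad\Psi=\theta\sum_{i,j}\Sigma_{ij}\frac{F_i(X)G_j(V)}{b_ib_j'}.$$
We use three observed signs.

- $\tau=2A_t-1$.
- $\zeta=2A_s-1$ if $s\ge1$. If $s=0$, $\zeta$ is the first coordinate of $S_1$.
- $\xi$ is the first coordinate of $S_t$ if $t\ge2$. If $t=1$, $\xi=1$.

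Given the fields and $\omega\in\{-1,1\}$, draw $X$ uniformly. Generate the other variables in time order, with $Y_t\in\{-1,1\}$ and
$$E[\zeta\mid\text{past}]=\Psi,\qquad E[\tau\mid\text{past}]=\zeta\xi F,\qquad E[Y_t\mid\text{past}]=\omega(\xi G-\theta\tau).\tag{A.2}$$
All remaining treatments and state coordinates are fair coins, and all remaining outcomes are zero. Using independent noise for each variable defines potential outcomes that satisfy Assumption 2.1.

Let $\bar P_\omega$ be the law of the sample of size $n$, averaged over the fields.

### A.2 Reduction to Testing

**Lemma A.1.** For small $c_0$, all these laws belong to $\mathcal P^{\rm FB}$, and to $\mathcal P^0$ if $s\ge1$. Every learner has expected regret at least $\frac\theta2\{1-\mathrm{TV}(\bar P_1,\bar P_{-1})\}$ under one of them.

*Proof.* By (A.1), the norms $\|\Psi\|_{C^{\alpha_s}}$, $\|F\|_{C^{\alpha_t}}$, and $\|G\|_{C^{\beta_t}}$ are at most $Cc_0$. In particular, we may assume that $|\Psi|$, $|F|$, and $|G|+\theta$ are at most $1/2$. This gives parts 1 and 2 of Assumption 2.2.

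The stage-$t$ Q-function is $\omega(\xi G-\theta\tau)$, and later Q-functions vanish. At earlier stages the term $\xi G$ averages to zero. Since states after stage 1 are fair coins and policies in $\Pi$ ignore $X$, the earlier Q-functions are constant in $x$ and bounded by $\theta$. This gives part 3. Any constant regime with $\tau=-\omega$ is optimal at every history.

An arbitrary DTR has regret $2\theta$ times the probability that it selects $\tau=\omega$. Let $w_\omega(\pi)$ be that probability when all states are fair coins. Since $1+\zeta\Psi\ge1/2$, we have $R(\pi)\ge\theta w_\omega(\pi)$. The quantities $w_\omega(\pi)$ do not depend on the fields, and $w_1+w_{-1}=1$. Averaging over $\omega$ and the fields proves the claim. ∎

### A.3 Comparison of the Mixtures

**Lemma A.2.** For small $c_0$ and all large $n$, $\mathrm{TV}(\bar P_1,\bar P_{-1})\le1/2$.

*Proof.* The design $X_1,\dots,X_n$ is independent of the fields and has the same law under both mixtures. Condition on it. Relative to fair coins, one observation has likelihood
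$$\ell_\omega=(1+\zeta\Psi)(1+\tau\zeta\xi F)\{1+\omega Y_t(\xi G-\theta\tau)\}\ge1/8.$$

Join two observations if they are neighbors for some field. The mixture likelihood factors over the connected components $\mathcal K$ of this graph, with factors
$$\mathcal L_{\mathcal K,\omega}=E_{\rm fields}\prod_{l\in\mathcal K}\ell_{l,\omega}.$$
Given one endpoint, an edge has probability at most $C/(n\lambda)$. Counting spanning trees, the probability that some component has more than $K_0$ vertices is $O(n\lambda^{-K_0})$. Fix $K_0$ so that this tends to zero, and consider designs with no such component.

*Step 1: every component satisfies $|\mathcal L_{\mathcal K,1}-\mathcal L_{\mathcal K,-1}|\le C\theta$.*

Expand the product into a bounded number of monomials in the field values. Each coefficient $b_i$, $b'_j$, and active $\theta/(b_ib_j')$ is at most one. A monomial contributes to the difference only if it is odd in $\omega$ and contains each field an even number of times. If it contains the factor $\theta\tau$, it is $O(\theta)$.

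Otherwise, form a multigraph whose vertices are the $2L$ fields. Each factor taken from $\Psi$ gives an edge, and each factor taken from $F$ or $G$ gives a half-edge. All degrees are even. Pairing incidences at every vertex therefore splits the graph into closed trails and trails that join two half-edges.

The number of half-edges taken from $G$ is odd, so some trail joins an $F$ half-edge to a $G$ half-edge. Suppose that it visits $F_{i_0},G_{j_0},\dots,F_{i_r},G_{j_r}$. The product of its absolute coefficients is
$$b_{i_0}b'_{j_r}\prod_{l=0}^r\frac{\theta}{b_{i_l}b'_{j_l}}\prod_{l=1}^r\frac{\theta}{b_{i_l}b'_{j_{l-1}}}=\theta\prod_{l=1}^r\Big(\frac{\theta}{b_{i_l}b'_{j_{l-1}}}\Big)^2\le\theta .$$
This proves Step 1.

*Step 2: a sharper bound for most components.*

Call a field *shared* at an observation if another observation is its neighbor for that field, and *private* otherwise. Call an observation *bad* if $F_1$ or $G_L$ is shared there, or if both fields of an active pair are shared there.

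Private field values are independent of one another and of all other field values in the sample. At an observation that is not bad, let $E'$ integrate them out. We claim that
$$E'[\Psi]=E'[\Psi F]=E'[\Psi G]=0,\qquad E'[\Psi FG]=\theta.\tag{A.3}$$

The first identity holds because every active pair has a private field.

For the second, only shared $G_j$ contribute. Every $F_i$ paired with such a field is private, so $E'[F_iF]=b_i$. The contribution of $G_j$ is then $\theta(G_j/b_j')\sum_i\Sigma_{ij}$, which vanishes because $j\ne L$. The third identity follows in the same way from the row sums.

For the last, put $y_i=E'[F_iF]/b_i$ and $z_j=E'[G_jG]/b'_j$. These equal one for private fields. Hence $y_iz_j=y_i+z_j-1$ on active pairs, and
$$E'[\Psi FG]=\theta\sum_{i,j}\Sigma_{ij}y_iz_j=\theta(y_1+z_L-1)=\theta.$$

Write $\bar F=E'[F]$ and $\bar G=E'[G]$. Expanding the likelihood and using (A.3) gives
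$$E'[\ell_\omega]=(1+\tau\zeta\xi\bar F)(1+\omega Y_t\xi\bar G)-\omega\theta Y_t\zeta\xi\bar F.\tag{A.4}$$

Consider a component with no bad observation. The expected product of the first terms in (A.4) does not depend on $\omega$, because reversing the signs of all the $G_j$ preserves their law. Moreover, $|\bar F|\le Cn^{-\nu}$, and $\bar F=0$ if $L=1$. Such a component therefore satisfies
$$|\mathcal L_{\mathcal K,1}-\mathcal L_{\mathcal K,-1}|\le C\theta n^{-\nu}\,\mathbf 1\{L>1\}.$$

*Step 3: counting bad observations.*

At a given observation, $F_1$ or $G_L$ is shared with probability at most $Cn/k$. This covers $L=1$.

For $L>1$, consider an active pair. Its fields are shared with two different observations with probability at most $Cn^2/(k_ik_j')\le Cn/k$. They are shared with the same observation with probability at most
$$\frac{Cn}{k'_j\,k_i^{1-m/d}}\le\frac{Ck_i^{m/d}}{k}\le\frac{Cn}k .$$
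The expected number of bad observations is thus at most $Cn^2/k$.

Component likelihoods are at least $8^{-K_0}$, and squared Hellinger distance is subadditive over products. Averaged over the retained designs, the conditional squared Hellinger distance is therefore at most
$$C\theta^2\big(n^2/k+n^{1-2\nu}\mathbf 1\{L>1\}\big)\le Cc_0^6 .$$
Here we used $k/n\le n^{1-2\sigma}\le n^{2\nu}$ when $L>1$. Consequently $\mathrm{TV}(\bar P_1,\bar P_{-1})\le Cc_0^3+o(1)$. ∎

### A.4 Completion of the Proofs

Lemmas A.1 and A.2 give minimax regret at least $\theta/4=c\,n^{-\rho_L}$. Since $\rho_1=2\sigma/(1+2\sigma)$, the choice $L=1$ proves Theorem 4.1(3) for $s<t$. Since $\rho_L\to\rho$, a sufficiently large fixed $L$ proves the lower bound of Theorem 4.2.

For $s=t$, put $\sigma=\sigma_{t,t}$ and $k=n^{2/(1+2\sigma)}$. Use one field $G_1$ of resolution $k$ on $[0,1]^m$. Omit the first equation of (A.2), put $\zeta=1$ and $\Psi=0$, and take
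$$F=c_0k^{-\alpha_t/m}G_1(V),\qquad G=c_0k^{-\beta_t/m}G_1(V),\qquad\theta=c_0^2k^{-\sigma}.$$
Lemma A.1 holds with the same proof. An isolated observation has mixture likelihood one, because $E[FG]=\theta$. In any other component, a contributing monomial contains either $\theta\tau$ or both an $F$ and a $G$, so it is $O(\theta)$.

Components again have bounded size with probability tending to one. The expected number of non-isolated observations is at most $Cn^2/k$. The same Hellinger bound gives $\mathrm{TV}\le Cc_0^2+o(1)$, which completes part 3.

For part 2, take $F=G=\Psi=0$ and $\theta=c_0n^{-1/2}$. The squared Hellinger distance is at most $Cn\theta^2=Cc_0^2$, and Lemma A.1 applies. ∎

## Appendix B. Proofs of the Upper Bounds

By Bernstein's inequality and a union bound over histogram cells, with probability at least $1-C/n$ all the pilots satisfy
$$\|f_t/\tilde f_t-1\|_\infty\le Cn^{-\gamma/(2\gamma+d)}\sqrt{\log n},\qquad\|g_t/\tilde g_t-1\|_\infty\le\delta:=Cn^{-\gamma/(2\gamma+m)}\sqrt{\log n}.$$
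We condition on such pilots throughout. For large $n$, they are constant on every cube used in Steps 1 and 2.

### B.1 The Mean of the Updates

Consider one grid and degree, with weight $w\in\{f_t,g_t\}$ and pilot $\tilde w$. Let $\mathsf P_0$ and $\mathsf P$ be the projections onto the piecewise polynomials in Lebesgue $L_2$ and in $L_2(w)$. Both act cube by cube. They have bounded sup-norm operator norms, by equivalence of norms on polynomials of fixed degree.

Put $\mathsf Kh=\tilde w^{-1}\mathsf P_0(wh)$ and $\mathsf P^\perp=1-\mathsf P$. Then
$$\mathsf K\mathsf P=\mathsf P\mathsf K=\mathsf K,\qquad(\mathsf K-\mathsf P)h=\mathsf P_0\{(w/\tilde w-1)\mathsf Ph\}.$$
In sup-norm operator norm, it follows that
$$\|\mathsf K-\mathsf P\|\le C\|w/\tilde w-1\|_\infty,\qquad(1-\mathsf K)^J=\mathsf P^\perp+(\mathsf P-\mathsf K)^J.\tag{B.1}$$
Choose $J$ so that the last term has norm $O(n^{-D_0})$.

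Let $r_t$, $q_t^\circ$, and $\Gamma_t$ be the means of $\hat r_t$, $\hat q_t$, and $\hat\Gamma_t$ over their training folds. In mean, Step 1 is the iteration $r\leftarrow r+\mathsf K(1/e_t-r)$. Hence $r_t$ is a piecewise polynomial of degree at most $D_0$, and
$$\|1/e_t-r_t\|_\infty\le CM^{-\alpha_t}.\tag{B.2}$$

Define
$$B_t(x)=E[\Gamma_t\mid X=x,\ I_{t-}=1]-q_t(v),\qquad B_t^+=\sum_{s_{t+1}}p_{t+1}B_{t+1},\qquad\bar B_t=\frac1{g_t}\int f_tB_t^+\,du,$$
with $B_T^+=0$. The Q-function recursion gives $E[Y_t+\Gamma_{t+1}\mid X,I_t=1]=q_t+B_t^+$. Since $\hat r_t$ is independent of $(\hat q_t,\hat\Gamma_{t+1})$,
$$B_t=(1-e_tr_t)(q^\circ_t-q_t)+e_tr_tB_t^+.\tag{B.3}$$

In mean, Step 2 is the same iteration with target $q_t+\bar B_t$. Let $\mathsf P$ refer to its grid of side $1/N$, and let $\mathsf P_1,\mathsf K_1$ refer to side $1/N_t$. By (B.1),
$$q_t^\circ-q_t=-\mathsf P^\perp(1-\mathsf K_1)\mathsf P^\perp q_t+\mathsf P\bar B_t+\mathsf P^\perp\mathsf K_1\mathsf P^\perp\bar B_t+O(n^{-D_0}).\tag{B.4}$$
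The third term vanishes if $N_t=N$. Since $\|\mathsf P^\perp q_t\|_\infty\le CN^{-\beta_t}$, backward induction using (B.2)–(B.4) yields
$$\|B_t\|_\infty\le C\sum_{j\ge t}M^{-\alpha_j}N^{-\beta_j}.\tag{B.5}$$

### B.2 Bias

The bound (B.5) does not use the smoothness of earlier propensity scores. We bring it in by integrating over cubes. Put $\Delta_t(z)=z^{-\alpha_t}+M^{-\alpha_t}z^{-\gamma_t}$ and
$$\mathcal E=\frac1n+\sum_t\Big\{\Delta_t(N_t)N_t^{-\beta_t}+\delta\,\Delta_t(N)N^{-\beta_t}+\mathbf 1\{N_t>N\}\,\Delta_t(N)\sum_{j>t}M^{-\alpha_j}N^{-\beta_j}\Big\}.$$

**Lemma B.1.** $|E[\hat W(\pi)]-W(\pi)|\le C\mathcal E$.

*Proof.* We prove the following by backward induction on $t$. For every state path, every grid cube $\mathcal C\subset[0,1]^m$ of side $1/N$, and every polynomial $\phi(v)$ of degree at most $D_{t-1}$ with $|\phi|\le1$ on $\mathcal C$,
$$N^m\Big|\int_{v\in\mathcal C}\phi\,\frac{f_t}{e_t}\,B_t\,dx\Big|\le C\mathcal E.\tag{B.6}$$
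The lemma follows by taking $t=1$ and $\phi=1$, and summing over cubes and first states.

Unrolling (B.3) gives
$$\frac{f_t}{e_t}B_t=\sum_{j\ge t}\ \sum_{s_{t+1},\dots,s_j}f_j\Big(\prod_{l=t}^{j-1}r_l\Big)\Big(\frac1{e_j}-r_j\Big)(q_j^\circ-q_j).$$
Fix one summand, and write $\langle h,h'\rangle=N^m\int_{\mathcal C}hh'g_j\,dv$. Its contribution to (B.6) is $\langle h,q_j^\circ-q_j\rangle$, where
$$h(v)=\phi(v)\int\frac{f_j}{g_j}\Big(\prod_{l=t}^{j-1}r_l\Big)\Big(\frac1{e_j}-r_j\Big)du .$$

The function $h$ is bounded, and we claim that it is close to a piecewise polynomial. Take $z\in\{N,N_j\}$, a grid cube of side $1/z$ inside $\mathcal C$, and a value of $u$. The grids are nested, so each $r_l(\cdot,u)$ is a bounded polynomial on this cube.

Replace $f_j/g_j$ by its Taylor polynomial in $v$. By (B.2), this changes the integrand by at most $CM^{-\alpha_j}z^{-\gamma_j}$. Then replace $1/e_j$ by its Taylor polynomial, at a cost of $Cz^{-\alpha_j}$. After integration over $u$, the result is a polynomial of degree at most $D_{t-1}+(T+1)D_0\le D_j$. With the stage-$j$ projections, we obtain on $\mathcal C$
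$$|\mathsf P^\perp h|\le C\Delta_j(N),\qquad|\mathsf P_1^\perp h|\le C\Delta_j(N_j).$$

Now pair $h$ with the terms of (B.4) at stage $j$. The projections are self-adjoint, and $\mathsf P_1^\perp\mathsf P^\perp=\mathsf P_1^\perp$. Up to sign, the first term therefore contributes
$$\langle\mathsf P_1^\perp h,\mathsf P_1^\perp q_j\rangle+\langle\mathsf P^\perp h,(\mathsf P_1-\mathsf K_1)\mathsf P^\perp q_j\rangle .$$
By (B.1), this is at most $C\{\Delta_j(N_j)N_j^{-\beta_j}+\delta\Delta_j(N)N^{-\beta_j}\}$ in absolute value.

The second term vanishes if $j=T$. Otherwise,
$$g_j\bar B_j=\sum_{s_{j+1}}\int\frac{f_{j+1}}{e_{j+1}}B_{j+1}\,du.$$
The induction hypothesis at stage $j+1$ bounds the inner product of $\bar B_j$ with every bounded polynomial of degree at most $D_j$. Hence $\|\mathsf P\bar B_j\|_\infty\le C\mathcal E$.

The third term is present only if $N_j>N$. It contributes at most $C\Delta_j(N)\|\bar B_j\|_\infty$, which is at most $C\mathcal E$ by (B.5). The remainder is $O(1/n)$. Summing over the finitely many summands proves (B.6). ∎

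### B.3 Variance

**Lemma B.2.** Suppose that $N_t>N$ for at most one $t$, and let $k=\max(n,\max_tN_t^m)$. Then $\operatorname{Var}\hat W(\pi)\le Ck/n^2$.

*Proof.* Expand the updates. This writes $\hat W(\pi)$ as a bounded number of terms. Each term is the average of a function $\varphi(Z_1,\dots,Z_r)$ over a product of $r$ folds, with $r$ bounded.

These folds are distinct, because every update uses a new fold and $\hat r_t$ shares no fold with $\hat q_t$ or $\hat\Gamma_{t+1}$. Each update attaches one observation through one kernel. There is therefore a tree on $\{1,\dots,r\}$ such that
$$|\varphi|\le C\prod_{\text{edges }e}\kappa_e\,\mathbf 1\{\text{the endpoints of $e$ lie in the same cube}\},$$
where $\kappa_e$ is the number of cubes in the grid used for $e$. Every $\kappa_e$ is at most $n$, except for at most one, which is at most $k$.

Each cube has probability at most $C/\kappa_e$. Integrating from the leaves gives $E|\varphi|\le C$.

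Let $\mathcal I$ be a nonempty set of vertices, and root the tree at one of its members. For each other member of $\mathcal I$, bound the factor on the edge to its parent by $\kappa_e$. Integrate out the vertices outside $\mathcal I$ in order of decreasing depth. This gives
$$\big|E[\varphi\mid Z_{\mathcal I}]\big|\le Cn^{|\mathcal I|-1}(k/n).$$
Since $E|\varphi|\le C$, the second moment of $E[\varphi\mid Z_{\mathcal I}]$ obeys the same bound. Group the covariances according to the set of folds in which two index tuples agree. The variance of the term is then at most
$$C\sum_{\mathcal I\ne\emptyset}n^{-|\mathcal I|}E\big[E[\varphi\mid Z_{\mathcal I}]^2\big]\le Ck/n^2.\qquad∎$$

### B.4 Completion of the Proofs

We have $R(\hat\pi)\le2\sum_{\pi\in\Pi}|\hat W(\pi)-W(\pi)|$, and $R(\hat\pi)\le2T$ if a pilot fails. Lemmas B.1 and B.2 therefore give the unconditional bound
$$E[R(\hat\pi)]\le C\big(\mathcal E+\sqrt k/n\big).\tag{B.7}$$
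Since $M^d\asymp N^m\asymp n$,
$$\Delta_t(N)N^{-\beta_t}\le C\max_{s\le t}n^{-\sigma_{s,t}},\qquad\Delta_t(N)M^{-\alpha_j}N^{-\beta_j}\le C\max_{s\le t}n^{-\sigma_{s,j}}\quad(j>t).\tag{B.8}$$

*Proof of Theorem 4.1(1).* Take every $N_t=N$. Then $k=n$ and $\mathcal E\le C(n^{-1}+n^{-\sigma_*})$, so (B.7) gives the result. ∎

*Proof of the upper bound in Theorem 4.2.* At the deficient stage $t$, take
$$N_t^m=k\asymp n^{1+(1-2\sigma_*)/(1+2\mu)},$$
and take $N_j=N$ at the other stages. Every pair other than $(s,t)$ has exponent at least $1/2$. In particular, $\gamma_t=\alpha_s$. By (B.8),
$$\mathcal E\le C\big(n^{-1/2}+n^{-\nu}k^{-\mu}+\delta n^{-\sigma_*}\big).$$
Both $n^{-\nu}k^{-\mu}$ and $\sqrt k/n$ are of order $n^{-\rho}$, and $\rho<1/2$. Finally, because $\mu<1/2$,
$$\rho-\sigma_*=\frac{2\mu}{1+2\mu}\Big(\frac12-\sigma_*\Big)<\frac12\Big(\frac12-\sigma_*\Big)\le\frac{\gamma}{2\gamma+m}.$$
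Thus $\delta n^{-\sigma_*}=o(n^{-\rho})$, and (B.7) completes the proof. ∎
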